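\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A short proof of the optimal query complexity\\ for private sequential learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private sequential learning, a learner locates a point of $[0,1]$ by comparison queries, and must hide it from an adversary who sees the queries without their responses. Xu, Xu and Yang determined the optimal query complexity for a uniformly distributed target up to an additive gap of about $4L$, where $L$ is the privacy level.

We give a short, elementary proof of their theorem. The lower bound comes from summing the inequality $\min\{a,t/2\}+\min\{b,t/2\}\le\min\{a+b,t\}$ over dyadic scales, and uses no information theory. It exceeds the original bound by more than $2L$ queries, and is exact whenever two divisibility conditions hold. We also give a short proof of the companion theorem for a deterministic target, reducing its gap from $8$ queries to $4$.
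\end{abstract}

\section{Introduction}

An adaptive search is fast because its queries close in on the answer. For the same reason, anyone who watches the queries can learn the answer too. The Private Sequential Learning model of Tsitsiklis, Xu and Xu~\cite{TXX} measures the cost of preventing this. A learner looks for a target $X^*\in[0,1]$ by asking, for points $q_1,q_2,\ldots$ of her choice, whether $X^*\ge q_i$. She must find $X^*$ to within $\epsilon/2$. An adversary knows her strategy and sees her queries, but not the responses, and his chance of guessing $X^*$ to within $\delta/2$ must be at most $1/L$. The main theorem of Xu, Xu and Yang~\cite[Theorem~1]{XXY} states that if $X^*$ is uniform and $2\epsilon\le\delta\le1/L$, then the optimal number of queries satisfies\footnote{All logarithms are to base $2$.}
\begin{equation}\label{eq:xxy}
\left\lfloor\log\frac1{L\delta}\right\rfloor+L\left(\log\frac\delta\epsilon-2\right)-1
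\le N(\epsilon,\delta,L)\le
\left\lfloor\log\frac1{L\delta}\right\rfloor+L\left(\left\lceil\log\frac\delta\epsilon\right\rceil+2\right)-1 .
\end{equation}

\medskip
\noindent{\bf Our contributions.}
\begin{enumerate}
\item We prove~\eqref{eq:xxy} over its whole parameter range. The lower bound, which is the difficult half, becomes a half-page argument about a single potential function. The argument also improves $\log(\delta/\epsilon)-2$ to $\lfloor\log(\delta/\epsilon)\rfloor+1$, and determines $N(\epsilon,\delta,L)$ exactly when $1/(L\delta)$ and $\log(\delta/\epsilon)$ are integers.
\item We prove the companion result for a deterministic target~\cite[Theorem~2]{XXY}, again with a shorter argument and a better lower bound.
\end{enumerate}
The two proofs are independent of each other, and neither relies on a cited result. We do not revisit the extensions in~\cite{XXY} to higher dimensions and noisy responses.

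\subsection{Comparison with prior work}

For the Bayesian setting, where $X^*$ is uniform, \cite{TXX} introduced \emph{replicated bisection}, which runs $L$ translated copies of one search. Xu~\cite{Xu} proved that it is optimal to first order as $\epsilon\to0$. His \emph{proportional-sampling} adversary guesses a query chosen at random, and Fano's inequality shows that many queries lie near the target. To reach~\eqref{eq:xxy}, the authors of~\cite{XXY} let the learner begin with $K=\lfloor\log(1/(L\delta))\rfloor$ steps of ordinary bisection, and let the adversary discard the first $K$ queries.

Theirs is the only earlier proof of~\eqref{eq:xxy} that we know. Its lower bound has two separate parts. The first conditions on $X^*$ lying in a fixed interval of length $\delta/2$, applies a continuous form of Fano's inequality, and uses the entropy chain rule to count the queries in that interval. The second shows that the discarded queries are rarely near $X^*$, by an induction on the expected reciprocal length of the learner's current interval. We keep two ideas from~\cite{Xu,XXY}: the adversary guesses a query, and the analysis is split at time $K$. Both parts of the analysis are replaced by one potential function. Our upper bound uses the strategy of~\cite{XXY} with slightly more flexible parameters.

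In the deterministic setting, \cite{TXX} introduced the device of planting pairs of nearby queries, and proved the lower bound $\lceil\log(\delta/\epsilon)\rceil+2L-4$ by counting such pairs. We include that argument. The second lower bound, due to~\cite{XXY}, counts these pairs together with a set of well-separated queries. We follow the same plan, but obtain the separated queries from the classical ``keep the longer side'' argument, in place of encoding and reconstructing a subsequence of the queries. For the upper bound we merge the two algorithms of~\cite{XXY} into one.

Later work has mostly changed the model. Tang, Ho and Liu~\cite{THL} study stochastic convex optimization, and recover the order $L\log(\delta/\epsilon)$ for binary search through conditional mutual information. Xu, Xu and Yang~\cite{XXY2} treat gradient feedback, and Sun and Zhou~\cite{SZ} give achievability bounds for noisy set-membership queries.

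\subsection{Summary of main results}

Table~\ref{tab} compares the lower bounds. The general upper bounds are those of~\cite{XXY}. The remaining gap is at most $2L$ in the Bayesian setting and $4$ in the deterministic setting.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|}
\hline
& Bayesian setting & Deterministic setting\\
\hline
\cite{XXY} & $\lfloor\log\frac1{L\delta}\rfloor+L(\log\frac\delta\epsilon-2)-1$ & $\max\{\lceil\log\frac1\epsilon\rceil+L-8,\ \lceil\log\frac\delta\epsilon\rceil+2L-4\}$\\
\hline
This paper & $\lceil\log\frac1{L\delta}\rceil+L(\lfloor\log\frac\delta\epsilon\rfloor+1)-1$ & $\max\{\lceil\log\frac1\epsilon\rceil+L-4,\ \lceil\log\frac\delta\epsilon\rceil+2L-4\}$\\
\hline
\end{tabular}
\caption{Lower bounds on $N(\epsilon,\delta,L)$ for $2\epsilon\le\delta\le1/L$.}
\label{tab}
\end{table}

\section{New insights and analytical ideas}\label{sec:ideas}

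We look for a measure of the learner's progress that she can raise only by querying near the target. Entropy is not such a measure: the first step of bisection gains a full bit, although the query is usually far from $X^*$. The earlier proofs get around this by conditioning on a short interval.

We instead count only the progress made at scales below $\delta$. At any time, the possible response histories divide $[0,1]$ into intervals $I$. The learner's best chance of trapping $X^*$ in a window of length $t$ is $\sum_I\min\{|I|,t\}$. Adding these chances over $t=\delta/2,\delta/4,\ldots$ gives the potential $\sum_I f(|I|)$, where
\begin{equation}\label{eq:f}
f(\ell)=\sum_{j\ge1}\min\{\ell,\,2^{-j}\delta\}.
\end{equation}
One response can at best halve the window. Hence, on an interval that is split by a query, each scale after the split is bounded by the next larger scale before it. Only the top scale $\delta/2$ is left over. Its contribution is exactly the measure of the targets in that interval that lie within $\delta/2$ of the query, and this is the quantity that privacy controls.

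The potential is a truncated version of entropy. The function $f$ equals $\ell\log(2\delta/\ell)$ at the points $\ell=2^{-j}\delta$, is linear between them, and is constant from $\delta/2$ onwards. Interpolating $\ell\log\ell$ at powers of two is classical: it gives the minimum external path length of a binary tree~\cite[Section~5.3.1]{Knuth}.

\paragraph{Organization}
Section~\ref{sec:problem} defines the model and Section~\ref{sec:results} states the theorems. Section~\ref{sec:alg} describes the querying strategies, Section~\ref{sec:lower} outlines the lower bounds, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Problem formulation}\label{sec:problem}

We use the model of~\cite{TXX,XXY}. Throughout, $L\ge2$ is an integer and $0<2\epsilon\le\delta\le1/L$. The learner holds a random seed $Y$. Her query $q_i\in[0,1]$ is answered by $r_i=\mathbf 1\{X^*\ge q_i\}$. Each query, the decision to stop, and the final estimate $\widehat X$ are measurable functions of $Y$ and the responses received so far. We write $q(x,y)$ for the query sequence produced by target $x$ and seed $y$. An adversary's estimator $\widetilde X$ is a function of the query sequence and, possibly, of independent randomness.

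\paragraph{Bayesian setting}
The target is uniform on $[0,1]$ and independent of $Y$. A strategy is
\begin{itemize}
\item $\epsilon$-accurate if $|\widehat X-X^*|\le\epsilon/2$ almost surely;
\item $(\delta,L)$-private if $\PP\{|\widetilde X-X^*|\le\delta/2\}\le1/L$ for every adversary's estimator $\widetilde X$.
\end{itemize}

\paragraph{Deterministic setting}
The target is an arbitrary point of $[0,1]$. The \emph{information set} of a query sequence $\bar q$ is $\mathcal I(\bar q)=\{x\in[0,1]:\PP\{q(x,Y)=\bar q\}>0\}$. A strategy is
\begin{itemize}
\item $\epsilon$-accurate if, for every target, $|\widehat X-X^*|\le\epsilon/2$ almost surely;
\item $(\delta,L)$-private if, for every sequence $\bar q$ it can produce, at least $L$ closed intervals of length $\delta$ are needed to cover $\mathcal I(\bar q)$.
\end{itemize}
In either setting, $N(\epsilon,\delta,L)$ is the least $n$ such that some $\epsilon$-accurate and $(\delta,L)$-private strategy never submits more than $n$ queries.

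\section{Main results}\label{sec:results}

\begin{theorem}[Bayesian setting]\label{thm:bayes}
If $2\epsilon\le\delta\le1/L$, then
\[
\left\lceil\log\frac1{L\delta}\right\rceil+L\left(\left\lfloor\log\frac\delta\epsilon\right\rfloor+1\right)-1
\le N(\epsilon,\delta,L)\le
\left\lfloor\log\frac1{L\delta}\right\rfloor+L\left(\left\lceil\log\frac\delta\epsilon\right\rceil+2\right)-1 .
\]
The lower bound is an equality when $1/(L\delta)$ and $\log(\delta/\epsilon)$ are integers.
\end{theorem}

Since $\lfloor z\rfloor+1>z$, Theorem~\ref{thm:bayes} implies~\eqref{eq:xxy}. For example, with $L=4$, $\delta=2^{-10}$ and $\epsilon=2^{-20}$, the bounds~\eqref{eq:xxy} give $39\le N\le55$, and Theorem~\ref{thm:bayes} gives $N=51$.

\begin{theorem}[Deterministic setting]\label{thm:det}
If $2\epsilon\le\delta\le1/L$, then $D-4\le N(\epsilon,\delta,L)\le D$, where
\[
D=\max\left\{\left\lceil\log\frac1\epsilon\right\rceil+L,\ \left\lceil\log\frac\delta\epsilon\right\rceil+2L\right\}.
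\]
\end{theorem}

This is~\cite[Theorem~2]{XXY} with the constant $8$ in the lower bound replaced by $4$.

\section{The querying strategies}\label{sec:alg}

Both strategies are versions of those in~\cite{XXY}, which build on~\cite{TXX}.

\subsection{The Bayesian setting}\label{sec:alg.bayes}

Choose an integer $1\le G\le1/(L\delta)$ and let $h=1/(GL)\ge\delta$. Cut $[0,1)$ into $G$ groups, each made of $L$ consecutive blocks of length $h$. Almost surely
\[
X^*=h(LA+B+U),
\]
where the group $A\in\{0,\ldots,G-1\}$, the block $B\in\{0,\ldots,L-1\}$ and the offset $U\in[0,1)$ are independent and uniform. The learner finds all three, but hides only $B$.
\begin{enumerate}
\item Find $A$ by binary search on the boundaries between groups.
\item Find $B$ by querying $h(LA+b)$ for $b=1,\ldots,L-1$.
\item Run $\lceil\log(h/\epsilon)\rceil$ steps of bisection for $U$. To compare $U$ with a point $u$, query $h(LA+b+u)$ for $b=0,\ldots,L-1$ in this order, and use the response for $b=B$.
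\end{enumerate}

\subsection{The deterministic setting}\label{sec:alg.det}

For $0\le k\le L-1$ let $\ell_k=2^{-k}/(L-k)$. Fix the largest $k$ with $\ell_k\ge\delta$; it exists because $\ell_0=1/L$. The \emph{plain search} has three stages.
\begin{enumerate}
\item Bisect $[0,1]$ for $k$ steps, at points $g_1,\ldots,g_k$.
\item Query the points $g_{k+1}<\cdots<g_{L-1}$ that cut the resulting interval into parts of length $\ell_k$.
\item Bisect the part containing $X^*$ for $\lceil\log(\ell_k/\epsilon)\rceil$ steps.
\end{enumerate}
Put $g_0=0$ and call $g_0,\ldots,g_{L-1}$ the \emph{guesses}. Add $L$ queries to the plain search: $g_0+\epsilon$ at the start, and $g_i+\epsilon$ right after $g_i$ for $i\ge1$. These test whether $X^*\in[g_i,g_i+\epsilon)$. Let $\mathcal S$ be the finite set of query sequences obtained in this way as the target varies.

The learner follows this search unless a test succeeds. If one does, she takes $\widehat X=g_i+\epsilon/2$, draws a uniformly random member of $\mathcal S$ that begins with her queries so far, and submits the rest of it.

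\section{Lower bound proof strategies}\label{sec:lower}

\subsection{Bayesian setting}
Accuracy forces the potential of Section~\ref{sec:ideas} to reach $\lfloor\log(\delta/\epsilon)\rfloor+1$. After $K=\lfloor\log(1/(L\delta))\rfloor$ queries it is still at most $1/L$, because there are at most $2^K$ intervals. Each later query adds at most $1/L$ on average, because the adversary could guess that query.

\subsection{Deterministic setting}
Accuracy forces many queries that are far apart, and privacy forces about $L$ pairs of queries that are close together. A close pair contains at most one of the far-apart queries, which gives the first term of $D$. Almost all the close pairs lie outside $(0,\delta)$, which gives the second.

\section{Conclusion and future work}\label{sec:conclusion}

Measuring the learner's progress scale by scale gives an elementary proof of the Bayesian query complexity, and shows that two-phase replicated bisection is exactly optimal when $1/(L\delta)$ and $\log(\delta/\epsilon)$ are integers. We leave open the exact value for other parameters, where our bounds differ by at most $2L$. It would also be interesting to find a comparable potential for noisy responses.

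\appendix
\section{Proofs of Theorems~\ref{thm:bayes} and~\ref{thm:det}}\label{sec:proofs}

\subsection{Analysis under the Bayesian setting}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
Let $K=\lfloor\log(1/(L\delta))\rfloor$ and $m=\lfloor\log(\delta/\epsilon)\rfloor$.

\medskip\noindent{\bf Upper bound:}
The strategy of Section~\ref{sec:alg.bayes} confines $X^*$ to an interval of length at most $\epsilon$, whose midpoint is an accurate estimate. Its query sequence is a function of $(A,U)$ with finitely many values. So is $\widetilde X$, once the adversary's own randomness is fixed. Given $(A,U)$, the target is uniform on $L$ points spaced $h\ge\delta$ apart, and at most one of them lies in $[\widetilde X-\delta/2,\widetilde X+\delta/2)$. The event $X^*=\widetilde X+\delta/2$ has probability zero, since $\widetilde X$ takes finitely many values. The strategy is therefore private, and
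\[
N(\epsilon,\delta,L)\le\lceil\log G\rceil+(L-1)+L\left\lceil\log\frac h\epsilon\right\rceil .
\]
Taking $G=2^K$ gives $h<2\delta$ and the stated upper bound. If $1/(L\delta)$ and $\log(\delta/\epsilon)$ are integers, take $G=1/(L\delta)$ instead. Then $h=\delta$, and the right side equals the stated lower bound.

\medskip\noindent{\bf Lower bound:}
Consider an accurate and private strategy with at most $n$ queries. Set $q_i=0$ after the learner has stopped. Each $q_i$ is an estimator available to the adversary, so
\begin{equation}\label{eq:privacy}
\PP\{|q_i-X^*|\le\delta/2\}\le1/L .
\end{equation}
For a fixed seed, the first $i$ responses partition $[0,1]$ into a family $\mathcal C_i$ of at most $2^i$ intervals, and $q_{i+1}$ is constant on each of them. With $f(\ell)=\sum_{j\ge1}\min\{\ell,2^{-j}\delta\}$ as in~\eqref{eq:f}, define
\[
\Phi_i=\EE\sum_{I\in\mathcal C_i}f(|I|),
\]
where the expectation is over the seed. We claim that
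\begin{enumerate}[(i)]
\item $\Phi_i\le2^i\delta$ for all $i\ge0$;
\item $\Phi_i-\Phi_{i-1}\le1/L$ for all $i\ge1$;
\item $\Phi_n\ge m+1$.
\end{enumerate}
By (i) and (iii), $2^n\delta\ge1$, so $n>K$. The three claims then give $m+1\le\Phi_n\le2^K\delta+(n-K)/L$, that is,
\[
n\ge K+L(m+1)-2^KL\delta\ge K+L(m+1)-1 .
\]
If $\log(1/(L\delta))$ is not an integer, the last inequality is strict, and so $n\ge K+L(m+1)$. In both cases this is the stated lower bound.

\medskip\noindent{\it Proof of (i):}
There are at most $2^i$ intervals, and $f\le\sum_{j\ge1}2^{-j}\delta=\delta$.

\medskip\noindent{\it Proof of (ii):}
For $a,b\ge0$, summing $\min\{a,t/2\}+\min\{b,t/2\}\le\min\{a+b,t\}$ over $t=\delta/2,\delta/4,\ldots$ gives
\[
f(a)+f(b)-f(a+b)\le\min\{a,\delta/2\}+\min\{b,\delta/2\}.
\]
Suppose that $q_i$ cuts $I\in\mathcal C_{i-1}$ into pieces of lengths $a$ and $b$. The left side is then the change in the contribution of $I$, and the right side is the length of $\{x\in I:|q_i-x|\le\delta/2\}$. An interval that is not cut keeps its contribution. Summing over $I$ and averaging over the seed yields $\Phi_i-\Phi_{i-1}\le\PP\{|q_i-X^*|\le\delta/2\}$. Now apply~\eqref{eq:privacy}.

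\medskip\noindent{\it Proof of (iii):}
The estimate $\widehat X$ is constant on each $I\in\mathcal C_n$. By accuracy, for almost every seed, all these intervals have length at most $\epsilon\le2^{-m}\delta$. For $\ell\le2^{-m}\delta$, the first $m$ terms of $f(\ell)$ equal $\ell$, and the remaining terms are at least $\ell/2,\ell/4,\ldots$ in turn. Thus $f(\ell)\ge(m+1)\ell$. The claim follows because the lengths add up to $1$.
\end{proof}

\subsection{Analysis under the deterministic setting}

Call a set \emph{$\rho$-separated} if any two of its points are more than $\rho$ apart. We use a standard fact: a set $S\subseteq[0,1]$ needs at least $L$ closed intervals of length $\delta$ to cover it if and only if it has a $\delta$-separated subset of size $L$. The ``if'' direction is clear. For the converse we use induction on $L$, the case $L=1$ being trivial. The part of $S$ above $\inf S+\delta$ needs at least $L-1$ intervals, so it contains $\delta$-separated points $x_2<\cdots<x_L$. Since $x_2-\delta>\inf S$, we can add a point $x_1\in S$ below $x_2-\delta$.

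\begin{proof}[Proof of Theorem~\ref{thm:det}]
{\bf Upper bound:}
The strategy of Section~\ref{sec:alg.det} confines $X^*$ to an interval of length at most $\epsilon$, either by a successful test or by the plain search. It submits $2L-1+\lceil\log(\ell_k/\epsilon)\rceil$ queries. If $k=L-1$, this equals $L+\lceil\log(1/\epsilon)\rceil$. Otherwise $\ell_k\le2\ell_{k+1}<2\delta$, and it is at most $2L+\lceil\log(\delta/\epsilon)\rceil$.

Every sequence $\bar q$ that the strategy produces belongs to $\mathcal S$. Its guesses $g_0,\ldots,g_{L-1}$ are distinct multiples of $\ell_k\ge\delta$ in $[0,1-\ell_k]$. Take a target $x\in[g_i,g_i+\epsilon)$. At each bisection step before $g_i$, it lies on the same side as $g_i$, which is the side taken in $\bar q$. These steps determine the guesses up to $g_i$, and $x$ fails all earlier tests. So the learner follows $\bar q$ until the test at $g_i$ succeeds, and then completes $\bar q$ with positive probability. Hence $\mathcal I(\bar q)$ contains every interval $[g_i,g_i+\epsilon)$. Shifting the guesses, in increasing order, by $0,\epsilon/L,\ldots,(L-1)\epsilon/L$ gives a $\delta$-separated subset of $\mathcal I(\bar q)$ of size $L$. The strategy is therefore private.

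\medskip\noindent{\bf Lower bound:}
Consider an accurate and private strategy with at most $n$ queries. Call a seed \emph{good} if it yields an accurate estimate for every rational target. Almost every seed is good. Under a good seed, an interval of targets that all receive the same responses has length at most $\epsilon$. We claim the following.
\begin{enumerate}[(i)]
\item Let $\rho\ge0$ and let $J\subseteq[0,1]$ be an open interval with $|J|>\epsilon$. Some query sequence of the strategy contains a $\rho$-separated subset of $J$ of size at least $\log\frac{|J|+2\rho}{\epsilon+2\rho}$.
\item Every query sequence of the strategy contains $2L-3$ points $s_2<t_2<s_3<\cdots<t_{L-1}<s_L$ with $t_i-s_i\le\epsilon$. All of them except possibly $s_2$ exceed $\delta$.
\end{enumerate}
With $J=(0,\delta)$ and $\rho=0$, claim (i) gives $\lceil\log(\delta/\epsilon)\rceil$ distinct queries below $\delta$, and claim (ii) gives $2L-4$ above $\delta$. With $J=(0,1)$ and $\rho=\epsilon$, claim (i) gives an $\epsilon$-separated set of at least $\lceil\log(1/\epsilon)\rceil-2$ queries, and each of the $L-2$ disjoint pairs $\{s_i,t_i\}$ contains a query outside that set. These two counts show that $n\ge D-4$.

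\medskip\noindent{\it Proof of (i):}
Run the strategy with a good seed, shrinking $J$ so that all its points have received the same responses so far. Queries outside $J$ require no change. While $|J|>\epsilon$, accuracy forces a further query $q\in J$. Mark $q$, and replace $J$ by the longer of the two (possibly empty) parts of $J\setminus[q-\rho,q+\rho]$. The marked queries are $\rho$-separated, and each mark divides $|J|+2\rho$ by at most $2$. So the stated number of marks is needed to reach $|J|\le\epsilon$. Any target that lies in $J$ just before the last replacement produces all the marked queries.

\medskip\noindent{\it Proof of (ii):}
Let $\bar q$ be the sequence, and choose $\delta$-separated points $x_1<\cdots<x_L$ in $\mathcal I(\bar q)$. Let $s_i$ be the largest query at most $x_i$, and $t_i$ the smallest query greater than $x_i$, using $0$ and $1$ respectively if there is none. Since $x_i\in\mathcal I(\bar q)$, some good seed produces $\bar q$ from $x_i$. Under that seed all targets in $[s_i,t_i)$ receive the same responses as $x_i$, so $t_i-s_i\le\epsilon$. As $x_{i+1}-x_i>\delta\ge2\epsilon$, we obtain
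\[
0<s_2<t_2<s_3<\cdots<t_{L-1}<s_L\le1 .
\]
None of these points is a default value, so all are queries. Those after $s_2$ exceed $x_2>\delta$.
\end{proof}

\end{document}
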